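# A topological limit on the chaining of authentication protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Andova et al. preserve authentication under sequential composition by chaining components that have the same roles and pass one parameter. We determine how far the components can be shrunk when a parameter must still be known to all roles of the component that receives it.

We work in their symbolic model. A protocol must use every link of a given network $G$, each message contains a nonce, and authentication covers all messages that precede the claim. With one parameter, components of at most $k$ roles suffice exactly when every block of $G$ has at most $k$ vertices. With two parameters, they suffice exactly when filling the cycles of length at most $k$ makes $G$ simply connected. The latter condition is necessary for every protocol in which each nonce reaches at most $k$ roles, and it is undecidable for each $k\ge3$.

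We also determine the optimal number of rounds of such protocols up to an additive $O(k)$. There are networks on which 13 rounds suffice if a nonce may reach four roles, while the number needed for three roles is finite but has no computable bound in the size of the network.

*Key words:* compositionality, security protocols, authentication, synchronization, lower bounds, covering graphs

## 1 Introduction

Compositional verification aims to replace the analysis of a large protocol by the analysis of its largest component. The gain depends on how small the components can be made. For a protocol with many parties, one would like each component to involve only a few of them.

Andova, Cremers, Gjøsteen, Mauw, Mjølsnes and Radomirović [1, Section 3.3] compose authentication protocols by *chaining*. A protocol $P$ establishes a value, and every role of a second protocol $Q$ takes that value as a parameter. They give conditions under which $P\cdot Q$ satisfies injective synchronization. Their operator has two restrictions: $P$ and $Q$ have the same roles, and only one value is passed. We ask what can be achieved when these restrictions are lifted.

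Three roles already show the difficulty. Let $a$ and $b$, then $b$ and $c$, and then $c$ and $a$ run separately tagged copies of the Needham–Schroeder–Lowe (NSL) protocol. The intruder starts two runs of each role and connects them as in Figure 1. Every handshake is genuine and every run terminates, yet no three runs form a session. Further two-party components chained to these handshakes cannot help, since neighbours in the hexagon agree on every value they share.

```
       a                   a1 ------ b1
      / \                 /            \
     /   \              c2              c1
    c --- b               \            /
                           b2 ------ a2
```
*Fig. 1. A triangle of handshakes, and an attack with two runs of each role.*

Later composition theorems cover many more primitives and properties [3, 8, 9, 12, 19], but they give sufficient conditions. Multi-party constructions commonly avoid the problem by distributing a session identifier to all parties [4, 5, 21]. To our knowledge, it has not been determined when authentication requires a value to be shared that widely.

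In this paper we answer that question. Fix a connected graph $G$ on the roles and an integer $k\ge2$. We consider protocols that use exactly the links of $G$ before the claim, with a nonce in every message. The *width* of a chain is the largest number of roles in a component. A protocol is *$k$-local* if each nonce occurs in at most $k$ roles, and every chain of width $k$ is $k$-local. We prove the following.

1. With at most one parameter per component, an authenticating chain of width at most $k$ exists if and only if every block of $G$ has at most $k$ vertices (Theorem 18). On a 2-connected network, some component must therefore contain all roles.
2. With two parameters, such a chain exists if and only if $G$ becomes simply connected when its cycles of length at most $k$ are filled. Otherwise no $k$-local protocol authenticates, whether or not it is a chain (Theorem 16). This condition is undecidable for each $k\ge3$ (Theorem 20).
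3. The least number of rounds of an authenticating $k$-local protocol equals a geometric invariant of $G$, up to an additive $3k$ (Theorem 16). For $k\ge3$ it has no computable bound in the number of roles (Theorem 20).
4. Some $k$-local protocol withstands $s$ runs of each role if and only if the fundamental group of the filled network has no proper subgroup of index at most $s$ (Theorem 17). On one fixed network, 3-local protocols exist for every $s$, but none withstands unboundedly many runs (Corollary 21).

The lower bounds hold for non-injective agreement, against an intruder who corrupts nobody and only chooses where to deliver messages. The upper bounds give injective synchronization against the full Dolev–Yao intruder.

The attacks come from covering graphs, a technique of distributed computing that goes back to Angluin [2]. The closest use of it that we know is by Chalopin, Godard and Naudin [6], for the exploration of anonymous graphs.

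### Overview of the paper

Section 2 recalls the model and defines chains. Section 3 proves the lower bounds, gives the matching construction and derives the characterizations. Section 4 applies them to particular networks. We discuss related work in Section 5 and conclude in Section 6.

## 2 Protocols and Their Composition

We use the semantics of [1, Section 2] and recall the parts that we need. None of our proofs depends on the composition theorems of that paper.

### 2.1 Protocols, runs and traces

*Role terms* are built freely from identifiers and role names by pairing, encryption $\{x\}_y$ and function symbols. A protocol assigns to each of finitely many roles a finite list of send, read and claim events, between a create event and an end event.

A *run* executes a prefix of one role, under an assignment $\rho$ of agents to all roles. If the identifier $x$ is a *constant* of the role, its value in run $y$ is the fresh nonce $x\sharp y$. If $x$ is a *variable*, it is bound to a nonce by the first read that contains it.

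Sent terms are given to the intruder, and a read can be executed whenever he can derive a matching term. He can pair and split terms, and encrypt and decrypt with keys that he knows. Initially he knows the agent names, tags, public keys, nonces of his own, and the long-term keys of untrusted agents. A *trace* is a finite interleaving of any number of runs that obeys these rules.

**Definition 1.** A protocol is *well formed* if the following hold.

- Sends and reads come in pairs with a common label, called *messages*. The two events of a message belong to different roles and have the same role term. The *causal order* $\prec$, generated by the order within each role and by putting each send before its read, is acyclic.
- Every identifier is a constant of exactly one role, its *owner*. In any other role in which it occurs, it is a variable and first occurs in a read.
- Every message contains an identifier.

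All protocols below are well formed. The first two conditions describe an ordinary message sequence chart. The third excludes messages that are identical in all sessions of the same agents. Occurrences of an identifier inside keys and function arguments count as occurrences.

We fix a role $r$ and an authentication claim $cl$ in that role. A message *precedes the claim* if its read event does so in the causal order.

**Definition 2.** The *message graph* $M$ of a protocol $P$ has the roles as vertices. For each message that precedes the claim, it has an edge between the sender and the recipient. If merging the parallel edges of $M$ gives the simple graph $G$, then $P$ is a protocol *on the network* $G$. The number of *rounds* of $P$ is the largest number of messages traversed by a causal chain that ends in $cl$.

Networks are always connected, have at least two vertices, and come with the vertex $r$. We write $n$ for the number of vertices and $\mathrm{ecc}(r)$ for the largest distance from $r$. Every role has an event that precedes the claim, so a protocol on $G$ has at least $\mathrm{ecc}(r)$ rounds.

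### 2.2 Security properties

A *claiming run* is a run that executes $cl$ and whose assignment $\rho$ contains only trusted agents.

**Definition 3.** A *cast* for a claiming run $y_0$ assigns to each role $v$ a run $\gamma(v)$ of that role with the same $\rho$, where $\gamma(r)=y_0$. The cast *agrees* if, for each message from $u$ to $v$ that precedes the claim, $\gamma(u)$ has sent it and $\gamma(v)$ has read it, with the same content, before $y_0$ claims. The cast *synchronizes* if, moreover, each of these sends occurred before the corresponding read.

A trace satisfies *agreement* if each claiming run has an agreeing cast. It satisfies *injective synchronization* if the claiming runs have pairwise disjoint synchronizing casts. A protocol has either property if all its traces do.

These are the notions of Cremers, Mauw and de Vink [11], from whom [1] takes synchronization. The formula displayed in [1] lists only the messages that the claiming role itself sends or reads. With two roles these are all the messages. With more roles we follow [11].

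### 2.3 Chains

A *component* is a protocol that may also have *parameters*, which are identifiers whose values are supplied at the start of a run. As in [1], a parameter is a parameter in all roles of its component. We allow a component to mention the names of roles that take no part in it.

**Definition 4.** A *chain* $Q_1\cdot Q_2\cdots Q_m$ is formed from components with disjoint sets of identifiers. Each role executes its parts of the components in this order. Each parameter of $Q_j$ is replaced by an identifier that every role of $Q_j$ holds after $Q_1,\dots,Q_{j-1}$. The *width* of the chain is the largest number of roles of a component.

A protocol is *$k$-local* if each identifier occurs in at most $k$ roles.

The chaining of [1] is the case of equal role sets and one parameter. In general, passing a parameter never gives a value to a new role.

**Lemma 5.** *In a chain, every role that holds an identifier belongs to the component that introduced it. Hence a chain of width at most $k$ is $k$-local.*

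*Proof.* A later component receives the identifier only if all its roles hold it already. The statement follows by induction along the chain. ∎

## 3 Framework for lower and upper bounds

We attach a group to each protocol and to each network. Subgroups give covering graphs, and covering graphs give attacks. We then construct protocols whose traces look locally like covering graphs, and show that they meet the lower bounds.

### 3.1 Lassos and covers

Let $X$ be a connected graph, possibly with parallel edges. A walk is *reduced* by repeatedly deleting an edge that is immediately followed by its own reversal, together with that reversal. The closed walks at $r$, taken up to reduction, form the free group $\pi_1(X,r)$.

A graph map $p:Y\to X$ is an *immersion* if it is injective on the edges at each vertex. It is a *cover* if it maps the edges at each vertex $y$ bijectively to the edges at $p(y)$. A *section* is a graph map $\gamma:X\to Y$ with $p\circ\gamma=\mathrm{id}$. We use two standard facts [24], [18, Section 1.3].

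**(F1)** Under an immersion, a walk has at most one lift from a given vertex. If two walks with the same reduction both lift from a vertex, their lifts end at the same vertex. For $y_0$ over $r$, the elements of $\pi_1(X,r)$ with a representative that lifts to a closed walk at $y_0$ form a subgroup $H(Y,y_0)$.

**(F2)** Under a cover, every walk lifts from every vertex over its starting point. Every subgroup of $\pi_1(X,r)$ equals $H(Y,y_0)$ for some connected cover. In a connected cover, the number of vertices over each vertex of $X$ is the index of $H(Y,y_0)$.

A *lasso* is a closed walk $wcw^{-1}$, where the *tail* $w$ starts at $r$ and the *loop* $c$ is a closed walk at the end of $w$.

**Definition 6.** Let $P$ have message graph $M$. A *$P$-lasso* is a lasso in $M$ whose loop consists of messages that all contain one common identifier. The *session group* $\Gamma(P)$ is the quotient of $\pi_1(M,r)$ by the subgroup that the $P$-lassos generate.

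This subgroup is normal, because the tails are arbitrary.

**Example 7.** Consider two consecutive copies of NSL, with the claim at the end of the responder. The message graph has six parallel edges, whose sets of identifiers are
$$\{ni\},\quad\{ni,nr\},\quad\{nr\},\quad\{ni'\},\quad\{ni',nr'\},\quad\{nr'\}.$$
Passing to the session group identifies edges that share an identifier. Two classes remain, so the group is $\mathbb Z$. The repair in [1, Figure 1] adds $nr$ to the fourth message. This leaves one class and makes the group trivial.

For a network we use short cycles in place of shared identifiers. Cycles are simple.

**Definition 8.** A *$k$-lasso* in a network $G$ is a lasso whose loop is a cycle of length at most $k$. We write $\Gamma_k(G)$ for the quotient of $\pi_1(G,r)$ by the subgroup that the $k$-lassos generate.

The *lasso radius* $\lambda_k(G)$ is the least $D\ge\mathrm{ecc}(r)$ such that the $k$-lassos with tails of length at most $D$ generate $\pi_1(G,r)$. It is $\infty$ if there is no such $D$.

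Thus $\Gamma_k(G)$ is the fundamental group of the complex obtained by attaching a disc to every cycle of length at most $k$. The lasso radius is a variant of the filling diameter in geometric group theory. Since $\pi_1(G,r)$ is finitely generated, $\lambda_k(G)$ is finite exactly when $\Gamma_k(G)$ is trivial.

**Lemma 9.** *Let $wcw^{-1}$ be a lasso in $G$ whose loop visits at most $k$ vertices. In $\pi_1(G,r)$ it is a product of $k$-lassos with tails of length at most $|w|+k-2$.*

*Proof.* Take a spanning tree of the subgraph traced by $c$, rooted at the end of $w$. Each edge outside the tree determines a cycle of length at most $k$, joined to the root by a path of length at most $k-2$. The resulting lassos generate the fundamental group of the subgraph. Now prefix $w$ to their tails. ∎

### 3.2 Attacks from covers

The next theorem is the source of all our lower bounds. The intruder places a run at each vertex of a cover and delivers messages along its edges. Only the part of the cover near the claiming run has to be consistent.

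**Theorem 10.** *Let $P$ be a protocol on a network, with message graph $M$ and $D$ rounds. Let $N$ be a proper subgroup of $\pi_1(M,r)$ that contains all $P$-lassos with tails of length at most $D$. Then some trace of $P$ violates agreement. In this trace all agents are trusted, the intruder only delivers unaltered messages, and the number of runs of each role is at most the index of $N$.*

*In particular, if $P$ satisfies agreement, then $\Gamma(P)$ is trivial.*

*Proof.* By (F2), choose a connected cover $p:Y\to M$ with $H(Y,y_0)=N$. Call a vertex of $Y$ *near* if its distance from $y_0$ is at most $D$. We use the vertices of $Y$ as run identifiers.

We first assign values to the identifiers. Let $x$ occur in a message that precedes the claim, and let $M_x$ be the subgraph of $M$ formed by the messages that contain $x$. If a role of $M_x$ does not own $x$, its first event containing $x$ is a read that precedes the claim. The sender of that message has a causally earlier first occurrence of $x$. Repeating this step leads to the owner, so $M_x$ is connected and contains the owner.

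Call the connected components of $p^{-1}(M_x)$ the *$x$-sheets*. Each is a connected cover of $M_x$. Suppose that a sheet contains a near vertex $y$, and let $w$ be the image of a shortest path from $y_0$ to $y$. For every closed walk $c$ of $M_x$ at $p(y)$, the lasso $wcw^{-1}$ lies in $N$, so its lift from $y_0$ is closed. By uniqueness of lifts, the lift of $c$ from $y$ is closed as well. By (F2), we conclude:
$$\text{an }x\text{-sheet that contains a near vertex is mapped isomorphically onto }M_x.\tag{1}$$

Such a sheet has exactly one vertex $o$ over the owner of $x$. We give $x$ the value $x\sharp o$ at all vertices of the sheet. Different sheets receive different values, and a vertex over the owner receives its own fresh nonce.

Next we build the trace. Consider the pairs $(y,\varepsilon)$, where $\varepsilon\preceq cl$ is an event of role $p(y)$. Draw an arrow between consecutive events at the same vertex. For each edge of $Y$ over a message, draw an arrow from the send at one end to the read at the other. Let $E$ be the set of pairs from which $(y_0,cl)$ can be reached.

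Directed paths project to causal chains of $P$. Hence there are no directed cycles, paths have bounded length, and all vertices that occur in $E$ are near. Each pair has at most two immediate predecessors, so $E$ is finite.

Fix one assignment $\rho$ of trusted agents. Execute $E$ in any order that respects the arrows, using the values chosen above. Each vertex executes a prefix of its role. Since $p$ is a cover, each read in $E$ is preceded by the send at the other end of its edge. Both ends lie in the same $x$-sheet for every $x$ in the message, so the term sent is the term to be read. We therefore have a valid trace, in which $y_0$ claims. The bound on the number of runs follows from (F2).

Finally, suppose that $y_0$ had an agreeing cast $\gamma$. Let $\ell$ be an edge of $M$ between $u$ and $v$, and choose an identifier $x$ in this message. Agreement forces $x$ to have the same value at the near vertices $\gamma(u)$ and $\gamma(v)$, so they lie in one $x$-sheet. By (1), they are joined by an edge over $\ell$.

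Thus $\gamma$ extends to a section through $y_0$. Every closed walk at $r$ then lifts to a closed walk at $y_0$, which contradicts the assumption that $N$ is proper. ∎

For a $k$-local protocol, the obstruction can be read off from the network alone.

**Corollary 11.** *Let $P$ be a $k$-local protocol on $G$.*

1. *If $P$ satisfies agreement, then $\lambda_k(G)$ is finite and $P$ has at least $\lambda_k(G)-k$ rounds.*
2. *If $\Gamma_k(G)$ has a subgroup of finite index $s>1$, then $P$ violates agreement in a trace with at most $s$ runs of each role.*

*Proof.* Merging parallel edges induces a homomorphism $q:\pi_1(M,r)\to\pi_1(G,r)$. It is onto, because every edge of $G$ carries a message. The loop of a $P$-lasso visits at most $k$ roles, so Lemma 9 applies to its image.

For the first statement, let $P$ have $D$ rounds. By Theorem 10, the $P$-lassos with tails of length at most $D$ generate $\pi_1(M,r)$. Hence the $k$-lassos with tails of length at most $D+k$ generate $\pi_1(G,r)$. As $D\ge\mathrm{ecc}(r)$, this gives $\lambda_k(G)\le D+k$.

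For the second statement, the surjection $\pi_1(M,r)\to\Gamma_k(G)$ sends every $P$-lasso to the identity. Apply Theorem 10 to the preimage of the given subgroup. ∎

### 3.3 A matching construction

We need two kinds of component. The first establishes a value that identifies one run of each of its roles. The second lets two neighbours confirm values that they already hold.

For a message from $u$ to $v$ with label $\ell$, we write
$$\langle x_1,\dots,x_h\rangle=\{\mathit{tag}_\ell,\ \vec R,\ x_1,\dots,x_h\}_{K(u,v)}.$$
Here $\vec R$ lists all role names, and $K(u,v)$ is a long-term symmetric key that is secret when both agents are trusted. The list $\vec R$ is the same in all sessions of the same agents. Different labels have different public tags, which are nullary function symbols. Consequently our components are strongly independent in the sense of [1].

A *tour* is a closed walk $W=(v_1,\dots,v_j)$ in $G$ with $j\ge2$ and indices taken modulo $j$. The component $\mathrm{Tour}(W)$ has no parameters. It has identifiers $x_1,\dots,x_j$, where $v_i$ owns $x_i$, and consists of the messages
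$$v_t\to v_{t+1}:\quad\langle x_1,\dots,x_{\min(t,j)}\rangle\qquad(t=1,\dots,2j-1),$$
in this order. This is the message pattern of the multi-party NSL protocols of Cremers and Mauw [10]. We write $c_W$ for $x_j$. Every role on $W$ reads one of the messages $j,\dots,2j-1$, so it ends up holding all of $x_1,\dots,x_j$.

For an edge $e$, the component $\mathrm{Echo}(e;\vec x)$ has the parameters $\vec x$. Each end of $e$ sends $\langle\vec x\rangle$ to the other end, and then reads the other end's message.

A finite family $\mathcal W$ of tours is *$k$-adequate* if it satisfies three conditions: each tour visits at most $k$ vertices, every edge lies on a tour, and every cycle of length at most $k$ has all its edges on one tour. For each edge $e$ we choose a tour $W$ through $e$ and put $c_e=c_W$.

**Definition 12.** Let $\mathcal W$ be $k$-adequate and let $T\ge\mathrm{ecc}(r)+2$. The protocol $S(\mathcal W,T)$ has $T$ phases.

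- Phase 1 consists of $\mathrm{Tour}(W)$ for each $W\in\mathcal W$.
- Phase 2 consists of $\mathrm{Echo}(e;c_e,c_W)$ for each $W\in\mathcal W$ and each edge $e$ on $W$.
- Each of the phases $3,\dots,T$ consists of a newly labelled copy of $\mathrm{Echo}(e;c_e)$ for each edge $e$.

Each role finishes its part of a phase before it starts the next. Role $r$ claims after phase $T$.

We consider two orders of the events within a phase, and our proofs apply to both.

In the *serial schedule*, all roles follow one fixed order of the components. This gives a chain of width at most $k$, with at most two parameters per component.

In the *parallel schedule*, message $t$ of every tour is exchanged in step $t$, and each later phase is one step. In each step a role performs all its sends before its reads. The protocol is still $k$-local. The messages on a causal chain belong to strictly increasing steps. So if all tours have length at most $k$, there are at most $2k+T-2$ rounds.

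By induction on $d$, if a role is at distance $d$ from $r$, all its events of phase $T-d$ precede the claim. Since $T-d\ge2$, every edge is used, and $S(\mathcal W,T)$ is a protocol on $G$.

To analyse this protocol, fix a trace and an assignment $\rho$ of trusted agents, and consider only the runs with this assignment. The *partner graph* $Y$ has as vertices the runs that have finished phase 1. Let $p(y)$ be the role of $y$. We join $y$ and $y'$ if $p(y)p(y')$ is an edge $e$ of $G$ and the two runs have the same value of $c_e$.

**Lemma 13.**

*(a) Whatever a run reads was sent earlier, at the same label, by a run with the same assignment.*

*(b) Suppose that two vertices of $Y$ have roles on a tour $W$ and the same value of $c_W$. Then they have the same values of all identifiers of $\mathrm{Tour}(W)$. If they also have the same role, they are equal. In particular, $p:Y\to G$ is an immersion.*

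*(c) Let $y$ have finished phase $t\ge2$, and let $e$ be an edge at $p(y)$. Then $y$ has a neighbour over $e$. This neighbour has finished phase $t-1$, and it has the same value of $c_W$ as $y$ for every $W\in\mathcal W$ through $e$.*

*Proof.* (a) Long-term keys are never sent, so the intruder cannot construct the ciphertext. Ciphertexts are never nested, so this one was sent as a whole message. Its tag determines the label, and $\vec R$ determines the sender's assignment.

(b) Each of the two runs has read its values of $x_1,\dots,x_j$ in a message numbered at least $j$. The sender of a message $t>j$ has read the same values in message $t-1$. By repeated use of (a), these values were sent in message $j$ by a run of $v_j$.

Since $v_j$ owns $x_j$, the value of $c_W$ identifies that run, and the run sends message $j$ only once. Hence $c_W$ determines all the values. Every role on $W$ owns one of the identifiers, so these values determine the run of each role. Applying this to $c_e$ shows that a vertex has at most one neighbour over $e$.

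(c) In phase $t$, the run $y$ reads a message on $e$ that contains $c_e$. By (a), its sender has finished phase $t-1$ and has the same value of $c_e$, so it is a neighbour of $y$.

For the same reason, the sender of the message that $y$ read in $\mathrm{Echo}(e;c_e,c_W)$ is a neighbour over $e$, and it has the same value of $c_W$. By (b), it is the same neighbour. ∎

Let $y_0$ be a claiming run. Induction using (c) gives the following.
$$\text{A walk of length }d\le T-1\text{ from }r\text{ lifts from }y_0,\text{ and the end of the lift has finished phase }T-d.\tag{2}$$

It remains to find a copy of $G$ in $Y$.

**Lemma 14.** *Suppose that, in a trace of $S(\mathcal W,T)$, every claiming run lies on a section of its partner graph. Then the trace satisfies injective synchronization.*

*Proof.* Let $\gamma$ be a section through the claiming run $y_0$. By (2) and uniqueness of lifts, every $\gamma(v)$ has finished phase 2. We first show that whenever $\gamma(v)$ reads a message from role $u$, the run $\gamma(u)$ has sent it earlier. Take the sender given by Lemma 13(a).

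After phase 1, the message contains $c_e$ for $e=uv$. The sender is then the neighbour of $\gamma(v)$ over $e$, which is $\gamma(u)$.

Now consider a message of $\mathrm{Tour}(W)$. By Lemma 13(c), the runs of $\gamma$ along $W$ have the same value of $c_W$. By Lemma 13(b), they agree on all identifiers of the tour. Every message of the tour contains an identifier owned by the sending role. Its value is the fresh nonce of $\gamma(u)$, so the sender is again $\gamma(u)$.

Induction backwards along $\prec$ now shows that the cast has executed every event that precedes the claim, with matching contents and in the required order. So $\gamma$ synchronizes.

If two such casts share a run, they have the same assignment and lie in the same partner graph. Lift a walk to $r$ from the shared run. By uniqueness of lifts, the two claiming runs are equal. ∎

Enough phases force such a section to exist.

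**Theorem 15.** *Let $\mathcal W$ be a $k$-adequate family for a network $G$ with $n$ roles.*

1. *If $\lambda_k(G)$ is finite and $T\ge\lambda_k(G)+k+1$, then $S(\mathcal W,T)$ satisfies injective synchronization.*
2. *Let $s\ge1$. If $\Gamma_k(G)$ has no proper subgroup of index at most $s$ and $T\ge sn+1$, then every trace of $S(\mathcal W,T)$ with at most $s$ runs of each role satisfies injective synchronization.*

*Proof.* In both cases $T\ge\mathrm{ecc}(r)+2$. By Lemma 14, it suffices to find a section through a given claiming run $y_0$.

Consider a lift of a cycle of length at most $k$, in which every vertex except possibly the last has finished phase 2. The cycle lies on a tour $W$, and $c_W$ is constant along the lift by Lemma 13(c). By Lemma 13(b), *every such lift is closed*.

For the first statement, take a $k$-lasso $wcw^{-1}$ with $|w|\le\lambda_k(G)$. The walk $wc$ has length at most $T-1$. By (2) it lifts, and all vertices of the lift except possibly the last have finished phase 2. Hence the lift of $c$ is closed, and the lasso lies in $H(Y,y_0)$. These lassos generate $\pi_1(G,r)$, so $H(Y,y_0)$ is the whole group.

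For each role $v$, choose a shortest walk $w_v$ from $r$ to $v$, and let $\gamma(v)$ be the end of its lift. Let $e=uv$ be an edge. By (2), the walk $w_ue$ lifts, and the lift ends at a neighbour of $\gamma(u)$.

The class of $w_uew_v^{-1}$ has a representative $g$ that lifts to a closed walk at $y_0$. Then $gw_v$ lifts and ends at $\gamma(v)$. It has the same reduction as $w_ue$, so by (F1) the neighbour just found is $\gamma(v)$. Thus $\gamma$ is a section.

For the second statement, let $Y_0$ be the connected component of $y_0$. It has at most $sn$ vertices, so each of them is within distance $sn-1\le T-2$ of $y_0$. By (2), all of them have finished phase 2.

By Lemma 13, $Y_0$ is a cover of $G$, and all lifts of cycles of length at most $k$ are closed. So $H(Y_0,y_0)$ contains all $k$-lassos and has index at most $s$. Its image in $\Gamma_k(G)$ has the same index, which must therefore be 1. Hence $Y_0$ is mapped isomorphically onto $G$, and the inverse map is a section. ∎

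### 3.4 Characterizations

We now combine the two directions. Let $R_k(G)$ be the least number of rounds of a $k$-local protocol on $G$ that satisfies agreement, or $\infty$ if there is no such protocol.

**Theorem 16.** *For a network $G$ and $k\ge2$, the following are equivalent.*

1. *$\Gamma_k(G)$ is trivial.*
2. *Some $k$-local protocol on $G$ satisfies agreement.*
3. *Some chain on $G$ satisfies injective synchronization and consists of strongly independent components, each with at most $k$ roles, $2k-1$ messages and two parameters.*

*If these hold, then*
$$\lambda_k(G)-k\ \le\ R_k(G)\ \le\ \lambda_k(G)+3k-1,$$
*and the upper bound is met by a $k$-local protocol with injective synchronization.*

*Proof.* Lemma 5 shows that (3) implies (2). Corollary 11 shows that (2) implies (1), and gives the lower bound.

Assume (1). Let $\mathcal W$ consist of a tour $(u,v)$ for each edge $uv$, and a tour around each cycle of length at most $k$. This family is $k$-adequate. Put $T=\lambda_k(G)+k+1$ and apply Theorem 15. The serial schedule gives (3). The parallel schedule has at most $2k+T-2=\lambda_k(G)+3k-1$ rounds. ∎

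When the number of runs is bounded, only the subgroups of small index matter.

**Theorem 17.** *Let $G$ be a network, $k\ge2$ and $s\ge1$. Some $k$-local protocol on $G$ satisfies agreement in all traces with at most $s$ runs of each role if and only if $\Gamma_k(G)$ has no proper subgroup of index at most $s$. In that case a chain of width at most $k$ achieves injective synchronization in these traces.*

*Proof.* Necessity is the second part of Corollary 11. Sufficiency is the second part of Theorem 15, with the serial schedule and the family $\mathcal W$ from the preceding proof. ∎

Finally we return to a single parameter, as in [1]. A *block* of $G$ is a bridge or a maximal 2-connected subgraph. The blocks partition the edges, every cycle lies in a block, and any two distinct edges of a block lie on a common cycle.

**Theorem 18.** *Let $G$ be a network and $k\ge2$. Consider chains on $G$ of width at most $k$, with at most one parameter per component. If every block of $G$ has at most $k$ vertices, some such chain satisfies injective synchronization. Otherwise every such chain violates agreement, in a trace with at most two runs of each role.*

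*Proof.* Suppose that all blocks have at most $k$ vertices. Then every cycle has length at most $k$, so $\Gamma_k(G)$ is trivial. For each block, take one tour that traverses exactly the edges of that block. This family is $k$-adequate. Each edge $e$ lies on a single tour $W$, so $c_e=c_W$ and every echo needs only one parameter. Theorem 15 applies.

Conversely, let $B$ be a block with more than $k$ vertices, and let $P$ be a chain of the stated kind. The *parent* of a component with a parameter is the component that introduced the identifier passed to it. This relation makes the components into a forest, whose trees we call *families*.

By Lemma 5, all roles of a family belong to its root, so a family has at most $k$ roles. An identifier occurs only in the component that introduced it and in children of that component. In particular, it occurs in only one family.

Choose one edge of $M$ over each edge of $B$. These messages involve more than $k$ roles, so two of them belong to different families. They lie on a common cycle $Z$ of chosen edges. Hence at some vertex $v$ of $Z$, exactly one of the two edges of $Z$ belongs to a certain family $F$.

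Mark the edges of $M$ that belong to $F$ and are incident with $v$. Counting traversals of marked edges modulo 2 defines a homomorphism $\pi_1(M,r)\to\mathbb Z/2$. It is onto, because $Z$ has exactly one marked edge.

The loop of a $P$-lasso lies in one family. If that family is not $F$, the loop has no marked edge. If it is $F$, the loop enters and leaves $v$ only along marked edges, so it traverses an even number of them. The kernel therefore has index 2 and contains all $P$-lassos. Theorem 10 gives the attack. ∎

## 4 Networks

We first apply the characterizations to familiar networks. We then construct networks on which authentication from small components is possible but extremely expensive.

### 4.1 Familiar networks

Table 1 gives the least width of an authenticating chain. Its last column is also the least $k$ for which any $k$-local protocol authenticates.

| Network | One parameter | Two or more parameters |
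|---|---|---|
| Tree | $2$ | $2$ |
| Complete graph on $n\ge3$ roles | $n$ | $3$ |
| Planar $m\times m$ grid, $m\ge2$ | $m^2$ | $4$ |
| Toroidal $m\times m$ grid, $m\ge4$ | $m^2$ | $m$ |
| Cycle on $n\ge3$ roles | $n$ | $n$ |

*Table 1. Least possible number of roles in the largest component.*

The middle column follows from Theorem 18, since all these graphs except the trees are 2-connected.

For the last column, $\Gamma_k(G)=\pi_1(G,r)$ as long as $k$ is less than the length of a shortest cycle. Filling the triangles of a complete graph, the squares of a planar grid, or the one cycle of a cycle graph gives a simply connected complex.

On the torus, a cycle shorter than $m$ winds around neither direction, so $\Gamma_k(G)$ maps onto $\mathbb Z^2$ for $k<m$. For $k=m$ we may fill all squares, one row and one column, which makes the group trivial.

### 4.2 Networks from group presentations

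Every finitely presented group occurs as an obstruction. The construction is the usual subdivision of a presentation complex. We include it because we also need a bound on $\lambda_4$.

**Lemma 19.** *For each $k\ge3$, there is an algorithm that turns a finite presentation of a group $A$ into a network $G$ with $\Gamma_k(G)\cong A$. For $k=3$, the network also satisfies $\lambda_4(G)\le2$.*

*Proof.* We may assume that there is at least one generator and no empty relator. Take a vertex $r$ with a loop for each generator, and attach a polygon along each relator. This complex has fundamental group $A$.

Divide each loop at its midpoint. Divide each polygon into triangles by joining its centre to all its corners and midpoints. Each triangle has three distinct vertices, one of which is $r$, so the resulting cell complex is regular.

Its barycentric subdivision $L$ is a two-dimensional simplicial complex. The vertices of $L$ are the cells, and its simplices are the chains of cells under the face order $\le$. Let $G$ be the graph of $L$. Three pairwise comparable cells form a chain, so the 3-cycles of $G$ are exactly the triangles of $L$. Hence $\Gamma_3(G)\cong\pi_1(L)\cong A$.

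For every cell $\sigma$ there is a cell $\sigma^+$ with $\sigma\le\sigma^+$ and $r\le\sigma^+$. We choose $r^+=r$. Omitting consecutive repetitions, $(r,\sigma^+,\sigma)$ is a walk, so $\mathrm{ecc}(r)\le2$.

The group $\pi_1(G,r)$ is generated by the closed walks $(r,\sigma^+,\sigma,\tau,\tau^+,r)$ with $\sigma<\tau$. Since $\sigma\le\tau^+$, such a walk equals, up to reduction, the product
$$(r,\sigma^+,\sigma,\tau^+,r)\cdot(r,\tau^+,\sigma,\tau,\tau^+,r).$$
Each factor visits at most four vertices. Lemma 9 gives $\lambda_4(G)\le2$.

For $k>3$, subdivide $L$ barycentrically $j$ more times, where $k(2/3)^j<1/3$, and let $G$ be the graph of the result. Measure distances by the maximum norm on the barycentric coordinates of $L$. Every edge of $G$ then has length at most $(2/3)^j$.

Every point of $L$ has a coordinate of at least $1/3$. Along a cycle of length at most $k$ through that point, this coordinate stays positive. The cycle thus lies in an open star of $L$ and is contractible in $L$.

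So all $k$-lassos lie in the kernel of the surjection $\pi_1(G,r)\to\pi_1(L)$. That kernel is generated by the lassos around the small triangles, which are $k$-lassos. Hence $\Gamma_k(G)\cong A$. ∎

We use two classical results. By the Adian–Rabin theorem, no algorithm decides whether a finite presentation defines the trivial group [23]. On the other hand, it is decidable whether a finite set of elements generates a given free group of finite rank [24].

**Theorem 20.** *Let $k\ge3$.*

1. *It is undecidable whether a given network admits a $k$-local protocol, or a chain of width at most $k$, that satisfies agreement. The same holds for injective synchronization.*
2. *For every computable $f:\mathbb N\to\mathbb N$, there are infinitely many networks $G$ with $f(n)<R_k(G)<\infty$, where $n$ is the number of roles of $G$. For $k=3$, these networks can be chosen with $R_4(G)\le13$.*

*Proof.* By Theorem 16, the network of Lemma 19 admits such a protocol exactly when the presented group is trivial. This proves the first statement.

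For the second, consider the networks that Lemma 19 produces from presentations of the trivial group. They all have finite $R_k$. Suppose that only finitely many of them violate $R_k(G)\le f(n)$. After adding a constant to $f$, none does.

By Theorem 16, a presentation then defines the trivial group if and only if, in its network, the $k$-lassos with tails of length at most $f(n)+k$ generate $\pi_1(G,r)$. These lassos form a computable finite set, so the condition is decidable. This contradicts the Adian–Rabin theorem.

For $k=3$, all the networks considered have $\lambda_4(G)\le2$. Theorem 16 gives $R_4(G)\le2+12-1=13$. ∎

A protocol has at least as many messages as rounds. So the size of the smallest correct $k$-local protocol has no computable bound either.

Our last example separates bounded from unbounded concurrency.

**Corollary 21.** *There is a network $G$ on which no 3-local protocol satisfies agreement, although for every $s$ some chain of width at most 3 on $G$ satisfies injective synchronization in all traces with at most $s$ runs of each role.*

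*Proof.* Higman [20] showed that the group
$$\langle a,b,c,d\mid a^{-1}ba=b^2,\ b^{-1}cb=c^2,\ c^{-1}dc=d^2,\ d^{-1}ad=a^2\rangle$$
is infinite and has no proper subgroup of finite index. Realize it as $\Gamma_3(G)$ by Lemma 19, and apply Theorems 16 and 17. ∎

## 5 Related Work

### 5.1 Composition theorems

Guttman and Thayer [17] and Cortier and Delaune [9] give conditions for safe parallel composition. Sequential composition is treated by Ciobâcă and Cortier [8], by Arapinis, Cheval and Delaune [3], and through shared state by Hess, Mödersheim and Brucker [19]. Cremers, Pallas and Peltonen [12] add dynamic corruption. As [1] notes, Protocol Composition Logic [13] allows chaining with several parameters.

These works show that certain compositions are secure. Our lower bounds exhibit attacks on every protocol in a class, so they constrain any composition theorem for that class. Tags and separate keys do not prevent the attacks, because every message reaches the intended agent at the intended protocol step.

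### 5.2 Session identifiers and lower bounds

Katz and Yung [21], Barak, Lindell and Rabin [5], and Arapinis, Delaune and Kremer [4] build a session identifier from nonces of all participants. Such protocols are $n$-local. Theorem 16 determines how widely some nonce has to be shared, for each network.

Lindell, Lysyanskaya and Rabin [22] show that authenticated Byzantine agreement does not compose without session identifiers when at least a third of the parties are corrupted. Chen et al. [7] continue this line. Their attacks also cross-connect executions, but they concern a different task and use corrupted parties.

For authentication itself, Gong [16] gives message and round bounds for small fixed sets of parties. Stoller [25] gives an exponential lower bound on the number of runs in an attack. Theorem 20 instead bounds the cost of every correct local protocol on a given network.

### 5.3 Covers in distributed computing

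Lifting an execution to a cover is Angluin's method for anonymous networks [2]. The hexagon of Figure 1 is familiar from Fischer, Lynch and Merritt [14]. Undecidability through fundamental groups is known for wait-free tasks [15].

Chalopin, Godard and Naudin [6] study an agent that sees the neighbourhood of its position in an anonymous graph. They show that it can explore the graph and halt exactly when the clique complex has a finite universal cover. They also show that a universal algorithm for this task has no computable bound on its number of moves.

Their agent does not know the graph. In our setting, the network and all identities are known, and the protocol may be designed for that one network. The covers arise from concurrent sessions, the criterion is triviality of the group, and the non-computable bound applies to the best protocol for each network.

## 6 Conclusion

We have determined when chaining can build multi-party authentication from components with few roles. With the single parameter of [1], each block of the network must fit inside one component. A second parameter replaces this condition by simple connectivity, and further parameters admit no further networks. Even where a local protocol exists, the number of rounds it needs may have no computable bound in the size of the network.

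The results depend on locality. A component that forwards a value to a role that did not hold it is outside Definition 4, and such components can spread a session identifier through any network. Our lower bounds show that a framework which is to handle arbitrary networks with components of bounded width must support this kind of forwarding. They also depend on authenticating all messages that precede the claim, and they make no assertion about secrecy.

We have not determined the optimal number of messages, or the optimal number of rounds when the components must be executed serially. Both are natural next questions.
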